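\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\eco}{e-conv}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Ramp}{\overline{\R}}
\newcommand{\pr}[2]{\langle #1,#2\rangle}

\title{On the points of $c$-subdifferentiability of evenly convex functions: a dichotomy and an application to DC problems}
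\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask which subsets of a Banach space can be the set of points where an evenly convex function has a $c$-subgradient. The answer depends on a geometric division of sets into \emph{narrow} and \emph{wide} ones. An evenly convex function which is finite on a wide set has $c$-subgradients densely in its domain, and they determine it up to a constant. On each narrow set, some such function is finite and has no $c$-subgradient at all. In a separable or reflexive space, a nonempty closed set is the domain of the $c$-subdifferential of an evenly convex function if and only if it is convex or narrow. We also characterize the countable domains and, in separable spaces, the bounded subdifferentials with compact domain. As an application, we determine when exact $c$-subgradients suffice to test global optimality in DC problems.
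\end{abstract}

\noindent\textbf{AMS classification:} 52A07, 26B25, 46N10, 90C26, 90C46

\section{Introduction}\label{sec:1}

The use of subgradients in convex and DC (difference of convex) optimization over Banach spaces relies on two theorems. A proper convex lower semicontinuous function has subgradients at a dense subset of its domain \cite{BR}, and its subdifferential determines it up to an additive constant \cite{R}. Finer information on the set of points of subdifferentiability is hard to obtain even in $\R^n$, where \cite{MMW} asks which sets occur and constructs several families of examples.

A larger class is formed by the \emph{evenly convex} functions \cite{RV}, whose epigraphs are intersections of open half-spaces, as in Fenchel \cite{F}. Mart\'inez-Legaz and Vicente-P\'erez \cite{MLV} equipped them with a conjugation scheme and with a subdifferential $\partial_c$, later used in duality theory in \cite{FVR,FGV}. Fajardo and Vidal \cite{FV} study this operator systematically and use it to adapt the optimality conditions of Hiriart-Urruty \cite{HU}. Some of their results, such as \cite[Th.~3.6 and Prop.~4.3]{FV}, start from a point at which a $c$-subgradient exists. This leads to the question of the present paper: \emph{which sets are of the form}
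\[
S(f):=\{x:\partial_cf(x)\neq\emptyset\}
\]
\emph{for a proper evenly convex function $f$, and when does $\partial_cf$ determine $f$?}

The closest results we know are stated without reference to even convexity. Verona \cite{V} proved that locally Lipschitz convex functions on a closed convex set are subdifferentiable at its nonsupport points. Rainwater \cite{Ra} (see also \cite[Ex.~3.8]{P}) gave a continuous convex function on a Hilbert cube in $\ell_2$ with no subgradient at any nonsupport point. Its restriction to those points is evenly convex, so the possibility that $S(f)=\emptyset$ is implicit in his work. More recently, Wachsmuth \cite{W} gave an elementary lower semicontinuous example with empty subdifferential on an incomplete normed space.

We find the exact condition behind this phenomenon. Definition \ref{def:narrow} divides the nonempty subsets of a Banach space into narrow and wide sets, and we prove the following.
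\begin{enumerate}
\item[a)] The two classical theorems hold for all the proper evenly convex functions which are finite on a set $A$ if and only if $A$ is wide (Corollary \ref{cor:dichotomy}).
\item[b)] In a separable or reflexive space, every narrow $F_\sigma$ set is of the form $S(f)$, and a nonempty closed set is of this form if and only if it is convex or narrow. The countable sets of this form are characterized in every infinite-dimensional Banach space (Theorems \ref{th:realization} and \ref{th:main}).
\item[c)] In separable infinite-dimensional spaces, the subgradients can be prescribed too. For instance, a finite set is the \emph{entire} graph of the subdifferential of an evenly convex function if and only if it is strictly cyclically monotone (Theorem \ref{th:graph} and Corollary \ref{cor:finite}).
\end{enumerate}
Thus an evenly convex function on $\ell_2$ can have subgradients at exactly two points, or exactly on a Cantor set. Neither can happen for a convex lower semicontinuous function, or in finite dimensions.

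The paper is organized as follows. Section \ref{sec:2} collects the results we need, and Section \ref{sec:3} introduces narrow and wide sets. Section \ref{sec:4} deals with wide domains. Section \ref{sec:5} contains the construction on narrow sets and the main characterizations. Section \ref{sec:6} applies them to DC problems, and Section \ref{sec:7} lists the questions left open.

\section{Preliminaries}\label{sec:2}

Throughout, $X$ is a real Banach space with dual $X^*$, and $\N=\{1,2,\dots\}$. For $A\subseteq X$, we write $\conv A$, $\aff A$ and $\cl A$ for its convex hull, affine hull and norm closure, and $\delta_A$ and $\sigma_A$ for its indicator and support functions. The normal cone to a convex set $A$ at $x\in A$ is $\mathcal N(A,x)$, and $B_Y$ is the closed unit ball of a subspace $Y$. The lower semicontinuous (lsc) hull of $f:X\to\Ramp$ is $\cl f$.

A set is \emph{e-convex} if it is an intersection of sets $H^<_{u^*,\alpha}:=\{x:\pr{x}{u^*}<\alpha\}$, with $(u^*,\alpha)\in X^*\times\R$. The smallest e-convex set containing $A$ is $\eco A$. A function is e-convex if its epigraph is. In particular, $h+\delta_C$ is e-convex if $h$ is convex and lsc and $C$ is e-convex, since its epigraph is $\epi h\cap(C\times\R)$.

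For $w=(x^*,u^*,\alpha)\in W:=X^*\times X^*\times\R$ and a proper function $f$, let
\[
c(x,w):=\pr{x}{x^*}+\delta_{H^<_{u^*,\alpha}}(x),\qquad f^c(w):=\sup_{x\in\dom f}\{c(x,w)-f(x)\}.
\]
A proper function is e-convex if and only if it is a pointwise supremum of functions $c(\cdot,w)-\beta$, with $w\in W$ and $\beta\in\R$; see \cite{MLV}.

\begin{definition}[{\cite{MLV,FVR}}]
Let $f$ be proper and $\varepsilon\geq0$. For $x_0\in\dom f$, the set $\partial_{c,\varepsilon}f(x_0)$ consists of those $w\in W$ such that $c(x_0,w)$ is finite and
\[
f(x)-f(x_0)\geq c(x,w)-c(x_0,w)-\varepsilon,\quad\text{for all }x\in X.
\]
It is empty if $x_0\notin\dom f$. The \emph{$c$-subdifferential} of $f$ is $\partial_cf:=\partial_{c,0}f$.
\end{definition}

If $\partial f$ denotes the Fenchel subdifferential, the definition gives (see \cite{MLV})
\begin{equation}\label{eq:product}
\partial_cf(x)=\partial f(x)\times V_f,\qquad V_f:=\{(u^*,\alpha):\dom f\subseteq H^<_{u^*,\alpha}\}.
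\end{equation}
Since $(0,1)\in V_f$, we have $S(f)=\dom\partial f$. Item $i)$ of the next lemma is known (see \cite{RV}), and the others follow from it. We include the short proof.

\begin{lemma}\label{lem:basic}
Let $f$ be proper and e-convex, $C=\eco(\dom f)$, $K=\cl(\dom f)$ and $x_0\in\dom f$. Then:
\begin{enumerate}
\item[i)] $\cl f$ is proper and $f=\cl f+\delta_C$.
\item[ii)] For $0<t<1$, the set $K_t:=(1-t)x_0+tK$ is contained in $C$, and $f+\delta_{K_t}=\cl f+\delta_{K_t}$ is proper, convex and lsc.
\item[iii)] For $x\in C$, we have $\partial f(x)=\partial(\cl f)(x)$ and $f(x)=\lim_{t\uparrow1}f((1-t)x_0+tx)$.
\end{enumerate}
\end{lemma}
\begin{proof}
$i)$ Write $f=\sup_i(\ell_i+\delta_{H_i})$, where each $\ell_i$ is continuous and affine and each $H_i$ has the form $H^<_{u^*,\alpha}$. Then $-\infty<\sup_i\ell_i\leq\cl f\leq f$. Every $H_i$ contains $\dom f$, and hence $C$, so these three functions agree on $C$. Outside $C$ we have $f=+\infty$.

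$ii)$ If $(u^*,\alpha)\in V_f$, then $\pr{x_0}{u^*}<\alpha$ and $u^*\leq\alpha$ on $K$, so $u^*<\alpha$ on $K_t$. Thus $K_t\subseteq C$. Moreover, $K_t$ is closed and convex, and it contains $x_0$.

$iii)$ The functions $f$ and $\cl f$ have the same continuous affine minorants, and they agree on $[x_0,x]$. The limit formula holds for $\cl f$ by convexity and lower semicontinuity.
\end{proof}

\begin{theorem}[{\cite{BR,R,AB}}]\label{th:classical}
Let $h_1,h_2:X\to\Ramp$ be proper, convex and lsc. Then:
\begin{enumerate}
\item[i)] $\dom\partial h_1$ is dense in $\dom h_1$.
\item[ii)] If $\partial h_1(x)\subseteq\partial h_2(x)$ for all $x\in X$, then $h_2=h_1+\gamma$ for some $\gamma\in\R$.
\item[iii)] If $\bigcup_{\lambda>0}\lambda(\dom h_1-\dom h_2)$ is a closed linear subspace, then $\partial(h_1+h_2)=\partial h_1+\partial h_2$.
\end{enumerate}
\end{theorem}

We close this section with three standard facts. First, a family of convex functions which is uniformly bounded on a ball is equi-Lipschitz on every smaller concentric ball. Second, by the Josefson--Nissenzweig theorem \cite[Ch.~XII]{D}, the dual of every infinite-dimensional Banach space contains a weak$^*$-null sequence of unit vectors. Third, a norm is \emph{locally uniformly rotund} (LUR) if
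\[
2\|x_n\|^2+2\|y\|^2-\|x_n+y\|^2\to0\quad\text{implies}\quad x_n\to y,
\]
and every separable or reflexive Banach space has an equivalent LUR norm \cite[Chs.~II and VII]{DGZ}.

\section{First properties of narrow and wide sets}\label{sec:3}

\begin{definition}\label{def:narrow}
A nonempty set $A\subseteq X$ is \emph{narrow} if there is a weak$^*$-null sequence $(u_m^*)$ of unit vectors of $X^*$ such that
\begin{equation}\label{eq:narrow}
M(x):=\sup_{m\in\N}\,m\bigl(\sigma_A(u_m^*)-\pr{x}{u_m^*}\bigr)<+\infty,\quad\text{for all }x\in A.
\end{equation}
A nonempty set which is not narrow is \emph{wide}.
\end{definition}

In words, $A$ lies on one side of each of a sequence of hyperplanes, and these approach every point of $A$ at a common rate. A nonempty subset of a narrow set is narrow, so a set containing a wide set is wide. In finite dimensions all nonempty sets are wide. The definition is a one-sided relative of the thin sets of Kadets and Fonf, which describe the failure of the uniform boundedness principle; see \cite{N}.

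\begin{lemma}\label{lem:wide}
Let $A$ be wide and $Y=\cl\spn(A-A)$. Let $(A_k)$ be an increasing sequence of nonempty bounded sets with union $A$, and put $Q=\cl\conv A$ and $Q_k=\cl\conv A_k$. Then $Y$ has finite codimension and, for some $k$, the set $Q-Q_k$ is a neighbourhood of $0$ in $Y$.
\end{lemma}
\begin{proof}
If $X/Y$ were infinite-dimensional, the Josefson--Nissenzweig theorem would give a weak$^*$-null sequence of unit vectors in $Y^\perp=(X/Y)^*$. They are constant on $A$, so $A$ would be narrow. Hence $Y$ has finite codimension, and there is a bounded projection $P$ of $X$ onto $Y$.

Suppose that for every $m$ there is a unit vector $y_m^*\in Y^*$ with $\sigma_{A-A_m}(y_m^*)\leq1/m$. Any $x,x'\in A$ belong to $A_m$ for large $m$, and then $|\pr{x-x'}{y_m^*}|\leq1/m$. So $(y_m^*)$ is weak$^*$-null in $Y^*$. Since $\|y_m^*\circ P\|\geq1$, the unit vectors $u_m^*:=y_m^*\circ P/\|y_m^*\circ P\|$ are weak$^*$-null and satisfy $\sigma_A(u_m^*)-\pr{x}{u_m^*}\leq1/m$ for $x\in A_m$. This gives (\ref{eq:narrow}), a contradiction.

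Therefore, for some $k$, we have $\sigma_{A-A_k}(y^*)\geq\|y^*\|/k$ for all $y^*\in Y^*$. By separation, $rB_Y\subseteq\cl(Q-Q_k)$ with $r=1/k$. We remove the closure as in the open mapping theorem. Given $y_1\in rB_Y$, choose inductively $p_j\in Q$ and $q_j\in Q_k$ such that
\[
y_{j+1}:=2\bigl(y_j-(p_j-q_j)\bigr)\in rB_Y.
\]
The sequences $(q_j)$ and $(p_j-q_j)$ are bounded, so
\[
\tfrac12y_1=\sum_{j\geq1}2^{-j}p_j-\sum_{j\geq1}2^{-j}q_j\in Q-Q_k.\qedhere
\]
\end{proof}

We call a closed convex set a \emph{body of finite codimension} if its closed affine hull has finite codimension and the set has nonempty interior relative to that hull. The next proposition decides narrowness in the most common cases.

\begin{proposition}\label{prop:criteria}
Let $A\subseteq X$ be nonempty and $Q=\cl\conv A$. Then:
\begin{enumerate}
\item[i)] If $\aff A$ is closed and of finite codimension, then $A$ is wide. The converse holds if $A$ is closed and convex.
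\item[ii)] If $Q$ is a body of finite codimension, then $A$ is wide. The converse holds if $A$ is $\sigma$-compact.
\end{enumerate}
In particular, nonempty compact subsets of infinite-dimensional spaces are narrow.
\end{proposition}
\begin{proof}
After a translation, $0\in A$, so $Q\subseteq Y:=\cl\spn(A-A)$. For the direct statements, suppose that $(u_m^*)$ is as in Definition \ref{def:narrow}. It suffices to show that $\|u_m^*|_Y\|\to0$. Indeed, $(u_m^*)$ also tends to zero in norm on a finite-dimensional complement of $Y$, and together these contradict $\|u_m^*\|=1$.

$i)$ By (\ref{eq:narrow}), the sequence $(mu_m^*)$ is pointwise bounded on $A-A$, whose linear span is $Y$. The Banach--Steinhaus theorem gives $\|u_m^*|_Y\|\to0$. Conversely, if $A=Q$ is wide, Lemma \ref{lem:wide} shows that $Y$ has finite codimension and $\spn(A-A)=Y$.

$ii)$ Since $\conv A$ is dense in $Q$, there are $z\in\conv A$ and $r>0$ with $z+rB_Y\subseteq Q$. Then $r\|u_m^*|_Y\|\leq\sigma_A(u_m^*)-\pr{z}{u_m^*}$, which tends to zero by (\ref{eq:narrow}).

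Conversely, let $A$ be wide and $\sigma$-compact. Lemma \ref{lem:wide}, applied with compact sets $A_k$, shows that $Y$ has finite codimension and gives a compact set $Q_k\subseteq Q$ and $r>0$ with $rB_Y\subseteq Q-Q_k$. Let $q_1,\dots,q_N\in Q_k$ be an $r/2$-net of $Q_k$, with barycentre $z$. For a unit vector $y^*\in Y^*$, the numbers $\sigma_Q(y^*)-\pr{q_j}{y^*}$ are nonnegative and one of them is at least $r/2$. Hence $\sigma_Q(y^*)-\pr{z}{y^*}\geq r/(2N)$, and so $z+\frac r{2N}B_Y\subseteq Q$.
\end{proof}

\begin{example}
The e-convex cone $P=\{x\in\ell_2:x_n>0\text{ for all }n\}$ is nowhere dense, but it is wide because $P-P=\ell_2$. Its dense subcone $\{x\in P:\sup_nnx_n<+\infty\}$ is narrow: take $u_m^*=-e_m$, where $(e_m)$ is the canonical basis.
\end{example}

On a narrow set we can find very small affine functions which can be decreased independently of one another by very short displacements. The proof is a standard extraction of a biorthogonal system.

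\begin{lemma}\label{lem:system}
Let $A$, $(u_m^*)$ and $M$ be as in Definition \ref{def:narrow}. There are continuous affine functions $a_n:X\to\R$ and vectors $v_n\in X$, with $\|v_n\|\leq4^{-n}$, such that
\begin{equation}\label{eq:small}
0\leq a_n(x)\leq8^{-n}M(x),\quad\text{for all }x\in A,\ n\in\N,
\end{equation}
and, for all $J\subseteq\N$, $x\in X$ and $t\in\R$, the vector $v_J:=\sum_{j\in J}v_j$ satisfies
\begin{equation}\label{eq:move}
a_n(x+tv_J)=\begin{cases}a_n(x)-t,&\text{if }n\in J,\\ a_n(x),&\text{otherwise.}\end{cases}
\end{equation}
The linear part of $a_n$ is a multiple of some $u^*_{m_n}$ with $m_n\geq n$.
\end{lemma}
\begin{proof}
If $E\subseteq X^*$ is a finite-dimensional subspace, then $\dist(u_m^*,E)>1/3$ for large $m$. Otherwise, along a subsequence, there would be $y_m^*\in E$ with $\|y_m^*-u_m^*\|\leq1/3$ and $y_m^*\to y^*$. Then $\|y^*\|\geq2/3$, although $y^*$ is the weak$^*$ limit of $y_m^*-u_m^*$ and so has norm at most $1/3$.

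Recall that $\dist(u^*,E)$ is the norm of the restriction of $u^*$ to the common kernel of $E$. Hence we can choose inductively increasing indices $m_n\geq6\cdot32^n$ and vectors $z_n$, with $\|z_n\|\leq3$, such that
\[
\pr{z_n}{u^*_{m_n}}=1,\qquad\pr{z_n}{u^*_{m_j}}=0\quad\text{and}\quad|\pr{z_j}{u^*_{m_n}}|\leq2^{-n}\quad\text{for }j<n.
\]
Define $U:\ell_1\to\ell_1$ by $(U\xi)_n=\pr{\sum_j\xi_jz_j}{u^*_{m_n}}$. Then $\|U-I\|\leq\sup_j\sum_{n>j}2^{-n}=1/2$, so $U$ is invertible and $\|U^{-1}\|\leq2$. Applying $U^{-1}$ to the canonical basis, we obtain vectors $z_j'\in X$ with $\|z_j'\|\leq6$ such that $\pr{z_j'}{u^*_{m_n}}$ is $1$ for $j=n$ and $0$ otherwise. It remains to put
\[
a_n(x):=6\cdot4^n\bigl(\sigma_A(u^*_{m_n})-\pr{x}{u^*_{m_n}}\bigr),\qquad v_n:=\frac{z_n'}{6\cdot4^n}.\qedhere
\]
\end{proof}

\section{Existence of $c$-subgradients on wide domains}\label{sec:4}

By Lemma \ref{lem:basic}, an e-convex function becomes lsc when it is restricted to a shrunken copy of the closure of its domain. On a wide domain, this restriction creates no new points of subdifferentiability, so the classical theory can be transferred.

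\begin{theorem}\label{th:wide}
Let $f:X\to\Ramp$ be a proper e-convex function whose domain is wide. Then:
\begin{enumerate}
\item[i)] $S(f)$ is dense in $\dom f$, and it is uncountable unless $\dom f$ is a singleton.
\item[ii)] If $g$ is proper and e-convex and $\partial_cf(x)\subseteq\partial_cg(x)$ for all $x\in X$, then there is $\gamma\in\R$ such that $g=f+\gamma$ on $\eco(\dom g)$. If $\partial_cf=\partial_cg$, then $g=f+\gamma$ on $X$.
\item[iii)] For all $x\in X$,
\begin{equation}\label{eq:envelope}
f(x)=\sup\{f(y)+c(x,w)-c(y,w):y\in S(f),\ w\in\partial_cf(y)\}.
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
Let $h=\cl f$, $K=\cl(\dom f)$ and $Y=\cl\spn(K-K)$. We apply Lemma \ref{lem:wide} to $A=\dom f$ and to the convex sets $A_k=\{x:\|x\|\leq k,\ f(x)\leq k\}$, starting from an index for which they are nonempty. Since $\cl A_k\subseteq\dom h\subseteq K$, the set $K-\dom h$ is a neighbourhood of $0$ in $Y$.

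Fix $x_0\in\dom f$ and $0<t<1$. Let $K_t=(1-t)x_0+tK$ and $f_t=f+\delta_{K_t}=h+\delta_{K_t}$. As $(1-t)x_0+t\dom h\subseteq\dom h$, we have
\[
t(K-\dom h)\subseteq K_t-\dom h\subseteq Y.
\]
So Theorem \ref{th:classical} $iii)$ applies to $h$ and $\delta_{K_t}$. Together with Lemma \ref{lem:basic}, it gives
\begin{equation}\label{eq:sum}
\partial f_t(x)=\partial f(x)+\mathcal N(K_t,x),\quad\text{for all }x\in K_t.
\end{equation}

$i)$ By (\ref{eq:sum}), $\dom\partial f_t\subseteq S(f)$. Since $x_0\in\dom f_t$, Theorem \ref{th:classical} $i)$ gives $x_0\in\cl S(f)$.

If $\dom f$ is not a singleton, neither is $\dom f_t$. Take $u^*\in X^*$ nonconstant on $\dom f_t$. For $s$ in the interior of the interval $u^*(\dom f_t)$, let $H_s=\{x:\pr{x}{u^*}=s\}$. Then $\dom f_t-H_s$ is a neighbourhood of $0$, and Theorem \ref{th:classical} $i)$ and $iii)$ yield
\[
\emptyset\neq\dom\partial(f_t+\delta_{H_s})\subseteq H_s\cap\dom\partial f_t.
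\]
Thus $S(f)$ meets uncountably many disjoint hyperplanes.

$ii)$ Choose $x_0\in S(f)$. By (\ref{eq:product}), $V_f\subseteq V_g$ and $\partial f(x)\subseteq\partial g(x)$ for all $x$. Hence
\[
S(f)\subseteq\dom g\subseteq\eco(\dom g)\subseteq\eco(\dom f)\subseteq K,
\]
and $i)$ shows that $\cl(\dom g)=K$. By Lemma \ref{lem:basic} $ii)$, the function $g_t=g+\delta_{K_t}$ is proper, convex and lsc. For $x\in K_t$, (\ref{eq:sum}) gives
\[
\partial f_t(x)\subseteq\partial g(x)+\mathcal N(K_t,x)\subseteq\partial g_t(x),
\]
and $\partial f_t$ is empty elsewhere. By Theorem \ref{th:classical} $ii)$, $g=f+\gamma$ on $K_t$, where $\gamma=g(x_0)-f(x_0)$ does not depend on $t$. Lemma \ref{lem:basic} $iii)$, applied to both functions, extends this equality to $\eco(\dom g)$. If $\partial_cf=\partial_cg$, then $V_f=V_g$, so both functions are $+\infty$ outside that set.

$iii)$ Let $g(x)$ be the right-hand side of (\ref{eq:envelope}). Then $g$ is proper and e-convex, $g\leq f$, and $g=f$ on $S(f)$. By the definition of $g$, it follows that $\partial_cf(y)\subseteq\partial_cg(y)$ for all $y$. Item $ii)$ gives $g=f$ on $\eco(\dom g)$. Elsewhere, $f\geq g=+\infty$.
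\end{proof}

\begin{remark}
In \cite[Prop.~4.3]{FV}, $f$ is recovered from its $c$-subgradients at a single point $x_0$, under the assumption $\partial_cf(x_0)=\dom f^c$. Formula (\ref{eq:envelope}) uses all points, and its hypothesis involves only $\dom f$.
\end{remark}

\section{Prescribing the $c$-subdifferential on narrow sets}\label{sec:5}

Our main construction adds to a continuous convex function $\varphi$ a series of nonnegative terms. At a point of a prescribed set only finitely many terms are positive, and a subgradient exists. At any other point of the domain, the $k$-th term forces every subgradient to have norm at least of order $2^k$.

\begin{proposition}\label{prop:construction}
Let $A$ be narrow and let $(a_n)$ be given by Lemma \ref{lem:system}. Let $\varphi:X\to\R$ be continuous and convex. Let $d_k:X\to[0,+\infty)$, $k\in\N$, be functions such that each $\varphi+d_k$ is convex, $\sup_kd_k$ is locally bounded, and the sets $F_k=d_k^{-1}(0)$ form an increasing sequence of subsets of $A$. Define
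\[
C:=\{x:a_n(x)>-4^{-n}\text{ for all }n\},\qquad r_k(x):=\sup_{n\geq k}\max\{0,\ 2^{-n}d_k(x)+a_n(x)-4^{-n}\}
\]
and
\begin{equation}\label{eq:f}
f:=\varphi+\sum_{k\geq1}2^{-k}r_k+\delta_C.
\end{equation}
Then $f$ is proper and e-convex,
\[
A\subseteq\dom f=\{x\in C:\sup_na_n(x)<+\infty\},\qquad\text{and}\qquad S(f)=\bigcup_kF_k.
\]
\end{proposition}
\begin{proof}
The convex functions $\varphi$ and $\varphi+d_k$, $k\in\N$, are locally uniformly bounded. So $\varphi$ and all the $d_k$ have a common Lipschitz constant near each point. The function $\varphi+r_k$ is the supremum of the continuous convex functions
\begin{equation}\label{eq:pieces}
\varphi\qquad\text{and}\qquad(1-2^{-n})\varphi+2^{-n}(\varphi+d_k)+a_n-4^{-n},\quad n\geq k.
\end{equation}
Hence the functions
\begin{equation}\label{eq:partial}
\varphi+\sum_{k\leq N}2^{-k}r_k=2^{-N}\varphi+\sum_{k\leq N}2^{-k}(\varphi+r_k)
\end{equation}
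are convex and lsc. They increase with $N$, so their limit is also convex and lsc. As $C$ is e-convex, so is $f$.

If $\sup_na_n(x)=+\infty$, then $r_1(x)=+\infty$. Otherwise the sequence $(r_k(x))$ is bounded. This proves the formula for $\dom f$, and $A\subseteq\dom f$ follows from (\ref{eq:small}).

\smallskip
Let $x\in\bigcup_kF_k$. By (\ref{eq:small}), there is $N$ such that $x\in F_N$ and $a_n(x)\leq4^{-n}$ for $n>N$. Then $r_k(x)=0$ for $k>N$. For $k\leq N$, the numbers $2^{-n}d_k(x)+a_n(x)-4^{-n}$ tend to $0$, so the supremum defining $r_k(x)$ is attained. Thus one of the functions in (\ref{eq:pieces}), say $q_k$, agrees with $\varphi+r_k$ at $x$. By (\ref{eq:partial}),
\[
q:=2^{-N}\varphi+\sum_{k\leq N}2^{-k}q_k
\]
is a continuous convex minorant of $f$ with $q(x)=f(x)$. Therefore $\emptyset\neq\partial q(x)\subseteq\partial f(x)$.

\smallskip
Now let $x\in\dom f\setminus\bigcup_kF_k$, and suppose that $x^*\in\partial f(x)$. Let $L$ be a common Lipschitz constant of $\varphi$ and all the $d_j$ near $x$. Fix $k$ and put
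\[
\tau_n:=2^{-n}d_k(x)+a_n(x)-4^{-n},\quad n\geq k.
\]
Since $x\in C$ and $d_k(x)>0$, we have $\tau_n>2^{-n}d_k(x)-2\cdot4^{-n}>0$ for large $n$. So $\rho:=r_k(x)$ is positive and finite. Let $J=\{n\geq k:\tau_n>\rho/2\}$ and $v=v_J$, and note that $\|v\|\leq2\cdot4^{-k}$.

For $n\in J$, the number $a_n(x)+4^{-n}$ is positive and exceeds $\rho/2-2^{-n}d_k(x)$. Consequently
\[
\mu:=\inf_{n\in J}\bigl(a_n(x)+4^{-n}\bigr)>0.
\]
Take $0<t<\min\{\mu,\rho/2\}$ so small that the Lipschitz estimates hold between $x$ and $x+tv$. By (\ref{eq:move}), $x+tv\in C$, and no $a_n$ increases from $x$ to $x+tv$. Hence
\[
r_j(x+tv)\leq r_j(x)+Lt\|v\|,\quad\text{for all }j.
\]
For $j=k$, treating the indices in $J$ and outside $J$ separately, we get the better estimate
\[
r_k(x+tv)\leq\max\{\rho-t,\rho/2\}+Lt\|v\|=r_k(x)-t+Lt\|v\|.
\]
Substituting in (\ref{eq:f}), we obtain
\[
-t\|x^*\|\,\|v\|\leq f(x+tv)-f(x)\leq2Lt\|v\|-2^{-k}t.
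\]
It follows that $2^k\leq2(2L+\|x^*\|)$. Since $k$ is arbitrary, this is a contradiction.
\end{proof}

The functions $d_k$ are supplied by the following lemma.

\begin{lemma}\label{lem:gap}
Let $F\subseteq X$ and $\varphi:X\to\R$ satisfy one of the following conditions.
\begin{enumerate}
\item[i)] $F$ is closed and $\varphi$ is the square of an equivalent LUR norm.
\item[ii)] $F$ is nonempty and compact, $\varphi$ is convex and $L$-Lipschitz, and $\{x\in F:y^*\in\partial\varphi(x)\}$ is convex for every $y^*\in X^*$.
\end{enumerate}
Then there is $d:X\to[0,+\infty)$ such that $\varphi+d$ is convex and $d^{-1}(0)=F$. Moreover, $d\leq1$ in case $i)$, and $d\leq(2L+1)\dist(\cdot,F)$ in case $ii)$.
\end{lemma}
\begin{proof}
Call a continuous affine function $\ell$ \emph{admissible} if $\ell\leq\varphi$ on $F$ and, in addition, $\ell\leq\varphi+1$ on $X$ in case $i)$, or $\ell$ is $(L+1)$-Lipschitz in case $ii)$. Let $\psi$ be the supremum of the admissible functions and $d=\psi-\varphi$. Every affine support of $\varphi$ is admissible, so $d\geq0$. The upper bounds on $d$, and the equality $d=0$ on $F$, follow from the definition of admissibility.

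Let $y\notin F$. Take $y^*\in\partial\varphi(y)$ and put
\[
\Delta(x):=\varphi(x)-\varphi(y)-\pr{x-y}{y^*}\geq0,
\]
so that $\varphi-\Delta$ is an affine support of $\varphi$ at $y$. We show that $d(y)>0$.

$i)$ The subgradient inequality at the point $(x+y)/2$ gives
\[
\Delta(x)\geq\varphi(x)+\varphi(y)-2\varphi\bigl(\tfrac{x+y}2\bigr).
\]
Since the norm is LUR and $F$ is closed, there is $\eta\in(0,1]$ with $\Delta\geq\eta$ on $F$. Then $\varphi-\Delta+\eta$ is admissible, so $d(y)\geq\eta$.

$ii)$ The set $Z=\{x\in F:\Delta(x)=0\}=\{x\in F:y^*\in\partial\varphi(x)\}$ is compact and convex, and $y\notin Z$. Take a $1$-Lipschitz affine function $b$ with $b(y)>0$ and $b<0$ on $Z$. As $\Delta$ is positive on the compact set $\{x\in F:b(x)\geq0\}$, there is $s\in(0,1]$ with $sb\leq\Delta$ on $F$. Then $\varphi-\Delta+sb$ is admissible, so $d(y)\geq sb(y)>0$.
\end{proof}

\begin{theorem}\label{th:realization}
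Let $A\subseteq X$ be narrow and let $D\subseteq A$ be an $F_\sigma$ subset of $X$, possibly empty. Assume that $X$ has an equivalent LUR norm or that $D$ is $\sigma$-compact. Then there is a proper e-convex function $f$, finite on $A$, with $S(f)=D$.
\end{theorem}
\begin{proof}
In each case we apply Proposition \ref{prop:construction}. If $D=\emptyset$, take $\varphi=0$ and $d_k=1$. Otherwise, write $D$ as the union of an increasing sequence of nonempty closed sets $F_k$. If $X$ has an equivalent LUR norm, Lemma \ref{lem:gap} $i)$ provides the functions $d_k$, all bounded by $1$.

If $D$ is $\sigma$-compact, take the $F_k$ compact. The subspace $Z=\cl\spn D$ is separable, so some sequence $(z_j^*)$ in the unit ball of $X^*$ separates its points. The convex function
\[
\varphi(x)=\sum_{j\geq1}2^{-j}\sqrt{1+\pr{x}{z_j^*}^2}
\]
is $1$-Lipschitz, and it is strictly convex on $Z$. Thus distinct points of $Z$ have no common subgradient. Lemma \ref{lem:gap} $ii)$ provides the functions $d_k$, all bounded by $3\dist(\cdot,F_1)$.
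\end{proof}

The case $D=\emptyset$ already shows that the condition in Theorem \ref{th:wide} is sharp in the following sense.

\begin{corollary}\label{cor:dichotomy}
Let $A$ be a nonempty subset of a Banach space, and let $\mathcal E(A)$ be the class of proper e-convex functions which are finite on $A$. The following statements are equivalent.
\begin{enumerate}
\item[i)] $A$ is wide.
\item[ii)] $S(f)\neq\emptyset$ for every $f\in\mathcal E(A)$.
\item[iii)] $S(f)$ is dense in $\dom f$ for every $f\in\mathcal E(A)$.
\item[iv)] Formula (\ref{eq:envelope}) holds for every $f\in\mathcal E(A)$.
\item[v)] Any two functions of $\mathcal E(A)$ with the same $c$-subdifferential differ by a constant.
\end{enumerate}
\end{corollary}
\begin{proof}
If $A$ is wide, so is the domain of each $f\in\mathcal E(A)$, and Theorem \ref{th:wide} gives $ii)$--$v)$. If $A$ is narrow, there is $f\in\mathcal E(A)$ with $S(f)=\emptyset$, so $ii)$--$iv)$ fail. Also $\partial_c(2f)=\partial_cf$, both being empty. If $2f=f+\gamma$, then $f$ would be constant on its domain and would have the subgradient $0$ there. So $v)$ fails too.
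\end{proof}

We can now answer the question of the introduction for closed sets and for countable sets.

\begin{theorem}\label{th:main}
Let $D\subseteq X$ be nonempty.
\begin{enumerate}
\item[i)] Assume that $D$ is closed and $X$ has an equivalent LUR norm. Then $D=S(f)$ for some proper e-convex function $f$ if and only if $D$ is convex or narrow.
\item[ii)] Assume that $D$ is countable and $X$ is infinite-dimensional. Then $D=S(f)$ for some proper e-convex function $f$ if and only if $\cl\conv D$ is not a body of finite codimension.
\end{enumerate}
\end{theorem}
\begin{proof}
$i)$ If $D$ is convex, take $f=\delta_D$. If $D$ is narrow, apply Theorem \ref{th:realization} with $A=D$. Conversely, let $D=S(f)$ be wide. Then $\dom f$ is wide, and Theorem \ref{th:wide} $i)$ gives $D\subseteq\dom f\subseteq\cl D=D$. So $D$ is convex.

$ii)$ By Proposition \ref{prop:criteria} $ii)$, the stated condition means that $D$ is narrow. It is therefore sufficient, by Theorem \ref{th:realization}. If $D=S(f)$ were wide, it would not be a singleton, and Theorem \ref{th:wide} $i)$ would make it uncountable.
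\end{proof}

\begin{example}
In every infinite-dimensional Banach space, each compact set is of the form $S(f)$, and so is the set of rational multiples of a vector. The unit sphere of $\ell_2$ is not of this form, whereas the unit sphere of a closed subspace of infinite codimension is.

The set $\{\pm e_n:n\in\N\}\subseteq\ell_p$, $1\leq p<\infty$, has closed convex hull $\{x:\sum_n|x_n|\leq1\}$. So it is of the form $S(f)$ if and only if $p>1$. On the other hand, $\{e_n:n\in\N\}$ is of this form in $\ell_1$ as well, because the simplex has empty interior in the hyperplane $\{x:\sum_nx_n=1\}$.
\end{example}

\begin{remark}
The class of $F_\sigma$ sets is natural here. With $h=\cl f$, the sandwich theorem shows that $\dom\partial h$ is the union of the closed sets $\{x:h(x)\leq h(y)+k\|y-x\|\text{ for all }y\}$, $k\in\N$. By Lemma \ref{lem:basic}, $S(f)$ is always the intersection of this $F_\sigma$ set with $\eco(\dom f)$.
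\end{remark}

Our next goal is to prescribe the subgradients as well. By (\ref{eq:product}), the part of $\partial_cf(x)$ which depends on $x$ is $\partial f(x)$.

\begin{theorem}\label{th:graph}
Let $X$ be separable and infinite-dimensional. Let $T:X\rightrightarrows X^*$ have bounded range and nonempty compact domain $D$. The following statements are equivalent.
\begin{enumerate}
\item[i)] There is a proper e-convex function $f$ with $\partial_cf(x)=T(x)\times V_f$ for all $x\in X$.
\item[ii)] The set $T^{-1}(x^*)$ is convex for every $x^*\in X^*$, and there is a continuous convex function $\varphi:X\to\R$ with $T(x)=\partial\varphi(x)$ for all $x\in D$.
\end{enumerate}
Given $\varphi$ as in $ii)$, one can choose $f$ so that $f=\varphi$ on $D$ and $\dom f$ depends only on $D$.
\end{theorem}
\begin{proof}
Suppose that $p$ is a proper convex function with $\partial p=T$ on $D$, and put
\[
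\widehat p(x):=\sup\{p(y)+\pr{x-y}{y^*}:y\in D,\ y^*\in T(y)\}.
\]
Then $\widehat p\leq p$, with equality on $D$. Since $T$ has bounded range, $\widehat p$ is finite, convex and Lipschitz. For $x\in D$ we have $T(x)\subseteq\partial\widehat p(x)\subseteq\partial p(x)=T(x)$.

$i)\Rightarrow ii)$ Take $\varphi=\widehat f$. The set $T^{-1}(x^*)$ consists of the minimizers of $f-x^*$, so it is convex.

$ii)\Rightarrow i)$ Replacing $\varphi$ by $\widehat\varphi$, we may assume that $\varphi$ is $L$-Lipschitz. Let $(y_j)$ be dense in $X$. Choose a unit vector $u_m^*$ vanishing at $y_1,\dots,y_m$ and on a finite $\frac1{2m}$-net of $D$. Then $(u_m^*)$ is weak$^*$-null, and (\ref{eq:narrow}) holds for $A=D$ with $M\leq1$. Lemma \ref{lem:system} gives functions $a_n$, independent of $\varphi$, such that
\[
0\leq a_n\leq\tfrac124^{-n}\ \text{ on }D,\qquad a_n(x+ty_j)=a_n(x)\ \text{ for }n\geq j,\ x\in X,\ t\in\R.
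\]
Let $d$ be given by Lemma \ref{lem:gap} $ii)$ for $F=D$, and define $f$ by (\ref{eq:f}) with $d_k=d$ for all $k$. By Proposition \ref{prop:construction}, $S(f)=D$ and $\dom f$ does not depend on $\varphi$. All the $r_k$ vanish on $D$, so $f\geq\varphi$ with equality on $D$. Hence $\partial\varphi(x)\subseteq\partial f(x)$ for $x\in D$.

For the opposite inclusion, let $x\in D$, $x^*\in\partial f(x)$ and $j\in\N$. Only finitely many $a_n$ vary along $y_j$. So, for all small $t>0$,
\[
|a_n(x+ty_j)-a_n(x)|\leq\tfrac144^{-n},\quad\text{for all }n,
\]
and in particular $x+ty_j\in C$. With $\kappa=(2L+1)\|y_j\|$, we have $d(x+ty_j)\leq\kappa t$. Thus, for every $k$,
\[
r_k(x+ty_j)\leq\sup_{s\geq0}\bigl(s\kappa t-s^2/4\bigr)=\kappa^2t^2.
\]
Consequently,
\[
t\pr{y_j}{x^*}\leq f(x+ty_j)-f(x)\leq\varphi(x+ty_j)-\varphi(x)+\kappa^2t^2.
\]
Dividing by $t$ and letting $t\downarrow0$, we get $\pr{y_j}{x^*}\leq\varphi'(x,y_j)$. The directional derivative $\varphi'(x,\cdot)$ is continuous and $(y_j)$ is dense, so $x^*\in\partial\varphi(x)$.
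\end{proof}

\begin{example}
Let $D\subseteq\ell_2$ be nonempty and compact, and take $\varphi=\frac12\|\cdot\|^2$. We obtain a proper e-convex function with $\partial f(x)=\{x\}$ for $x\in D$ and $\partial f(x)=\emptyset$ for every other $x$.
\end{example}

The subdifferentials of proper convex lsc functions are the maximal cyclically monotone operators \cite{R}. For e-convex functions and finite graphs, strictness takes the place of maximality.

\begin{corollary}\label{cor:finite}
Let $X$ be separable and infinite-dimensional, and let $G\subseteq X\times X^*$ consist of $N\geq1$ distinct pairs $(x_i,x_i^*)$. Then $G$ is the graph of $\partial f$ for some proper e-convex function $f$ if and only if
\begin{equation}\label{eq:cycle}
\sum_{l=1}^p\pr{x_{i_{l+1}}-x_{i_l}}{x^*_{i_l}}<0
\end{equation}
for all $p\geq2$ and all distinct indices $i_1,\dots,i_p$, where $i_{p+1}=i_1$. If this holds and $N\geq2$, there are two such functions which have the same domain and the same $c$-subdifferential, but do not differ by a constant.
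\end{corollary}
\begin{proof}
Let $G$ be the graph of $\partial f$. The sets $\partial f(x_i)$ and $(\partial f)^{-1}(x_i^*)$ are convex and finite, so they are singletons, and the $x_i^*$ are distinct. For $i\neq j$ we have $f(x_j)>f(x_i)+\pr{x_j-x_i}{x_i^*}$, because equality would give $x_i^*\in\partial f(x_j)$. Adding these inequalities along a cycle yields (\ref{eq:cycle}).

Conversely, assume (\ref{eq:cycle}). The case $p=2$ shows that the $x_i$ are distinct, and so are the $x_i^*$. We use the classical construction of a potential by longest paths. Choose $\eta>0$ so small that every cycle still has negative weight when the arc from $i$ to $j\neq i$ is given the weight $\pr{x_j-x_i}{x_i^*}+\eta$. Let $\beta_j$ be the largest weight of a walk ending at $j$, the trivial walk having weight $0$. It is finite because all cycles are negative, and
\begin{equation}\label{eq:beta}
\beta_j>\beta_i+\pr{x_j-x_i}{x_i^*},\quad\text{for all }i\neq j.
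\end{equation}
So $\varphi=\max_i\{\beta_i+\pr{\cdot-x_i}{x_i^*}\}$ satisfies $\varphi(x_j)=\beta_j$ and $\partial\varphi(x_j)=\{x_j^*\}$. Theorem \ref{th:graph} gives the required function, with $f(x_j)=\beta_j$.

A small change of $\beta_1$ preserves (\ref{eq:beta}). It produces a second function with the same domain and the same subdifferential, hence with the same $c$-subdifferential by (\ref{eq:product}). The two functions agree at $x_2$ and differ at $x_1$.
\end{proof}

\section{Optimality conditions via exact $c$-subgradients}\label{sec:6}

Consider the problem $\inf_X\{f(x)-g(x)\}$, with the convention $+\infty-(+\infty)=+\infty$. A point $a\in\dom f\cap\dom g$ is an $\varepsilon$-minimizer of $f-g$ precisely when
\begin{equation}\label{eq:min}
f(x)-f(a)\geq g(x)-g(a)-\varepsilon,\quad\text{for all }x\in X.
\end{equation}
The necessary condition of \cite[Cor.~5.7]{FV} is $\partial_{c,\lambda}g(a)\subseteq\partial_{c,\varepsilon+\lambda}f(a)$, for all $\lambda\geq0$. The Toland--Singer formula for generalized conjugations \cite{ML} expresses the optimal value as an infimum over $W$. We determine when both can be restricted to the set of exact $c$-subgradients,
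\[
R(g):=\bigcup_{y\in X}\partial_cg(y).
\]

\begin{theorem}\label{th:DC}
For a nonempty set $A\subseteq X$, the following statements are equivalent.
\begin{enumerate}
\item[i)] $A$ is wide.
\item[ii)] For every $g\in\mathcal E(A)$, every proper $f$ and every $\varepsilon\geq0$, a point $a\in\dom f\cap\dom g$ is an $\varepsilon$-minimizer of $f-g$ if and only if
\begin{equation}\label{eq:test}
R(g)\cap\partial_{c,\lambda}g(a)\subseteq\partial_{c,\varepsilon+\lambda}f(a),\quad\text{for all }\lambda\geq0.
\end{equation}
\item[iii)] For every $g\in\mathcal E(A)$ and every proper $f$,
\[
\inf_{x\in X}\{f(x)-g(x)\}=\inf_{w\in R(g)}\{g^c(w)-f^c(w)\}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Let $A$ be wide and $g\in\mathcal E(A)$. If $w\in\partial_cg(y)$, then $g^c(w)=c(y,w)-g(y)$ is finite. So (\ref{eq:envelope}) reads
\begin{equation}\label{eq:g}
g(x)=\sup_{w\in R(g)}\{c(x,w)-g^c(w)\},\quad\text{for all }x\in X.
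\end{equation}
Substituting (\ref{eq:g}) in $\inf_{\dom f}(f-g)$ and exchanging the two infima gives $iii)$.

In $ii)$, condition (\ref{eq:test}) follows directly from (\ref{eq:min}). Conversely, assume (\ref{eq:test}) and let $w\in R(g)$. By (\ref{eq:product}), $c(a,w)$ is finite. Then $\lambda:=g(a)+g^c(w)-c(a,w)$ is finite and nonnegative, and $w\in\partial_{c,\lambda}g(a)$. Hence, for all $x\in X$,
\[
f(x)-f(a)\geq c(x,w)-c(a,w)-\lambda-\varepsilon=c(x,w)-g^c(w)-g(a)-\varepsilon.
\]
Taking the supremum over $w\in R(g)$ and using (\ref{eq:g}), we obtain (\ref{eq:min}).

If $A$ is narrow, take $g\in\mathcal E(A)$ with $R(g)=\emptyset$, and let $f=2g$. Then (\ref{eq:test}) holds with $\varepsilon=0$ at every $a\in\dom g$. However, $f-g=g$ has no minimizer, since $0$ would be a subgradient there. So $ii)$ fails. The formula in $iii)$ fails too, because only its right-hand side is $+\infty$.
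\end{proof}

\begin{remark}
In particular, the condition of \cite[Cor.~5.7]{FV} is sufficient at points of $\dom f\cap\dom g$ when $\dom g$ is wide. This disagrees with \cite[Ex.~5.6]{FV}, where $g$ is the indicator function of $\{(x,y)\in\R^2:x+y<2\}$. The argument given there uses the inclusion $\dom f\subseteq\dom g$, which fails at $(1,1)$. In fact, $((0,0),(1,1),2)$ belongs to $\partial_cg(0,0)$ and to no set $\partial_{c,\varepsilon}f(0,0)$, so the origin does not satisfy the condition in that example.
\end{remark}

\section{Conclusions and future research}\label{sec:7}

We have shown that one geometric property governs the existence of $c$-subgradients, their density, the recovery of an e-convex function from them, and their use in DC optimality conditions. All of these hold on wide domains. Inside a narrow set, the points of $c$-subdifferentiability can be prescribed. This has given complete descriptions of the closed domains in separable or reflexive spaces, of the countable domains in infinite-dimensional spaces, and of the bounded subdifferentials with compact domain in separable infinite-dimensional spaces.

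Three questions remain open. We do not know whether the LUR assumption can be removed from Theorem \ref{th:main} $i)$. We have not characterized the wide $F_\sigma$ sets of the form $S(f)$; in $\R^n$ this is closely related to the problem raised in \cite{MMW}. Finally, our arguments use the norm and its completeness, and a version for the locally convex setting of \cite{FV} would require a different notion of narrowness.

\end{document}
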